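\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Stable Gradients:\\ A Width Trichotomy for Smooth Recurrent Units\\ on Finite-State Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fourier Recurrent Unit of Zhang, Lin, Song and Dhillon was designed to combine expressive power with gradient bounds that do not depend on the sequence length $T$. We determine what this combination costs on every finite-state task. Call a continuously differentiable recurrent unit \emph{stable} if back-propagation from any hidden state changes gradient norms by at most a constant factor, changing the current input symbol moves the state by a bounded amount, and the readout has a bounded Lipschitz constant. For sufficiently large constants, the least width of a stable unit that is correct on all inputs of length at most $T$ is $\Theta(1)$, $\Theta(\log T)$ or $\Theta(T/\log T)$. The case can be read off the minimal automaton of the task. We also find the full tradeoff between width and stability. The logarithmic case is attained by a gated Fourier unit whose gradient norms change by less than one percent over the whole sequence. The logarithmic lower bound holds even if gradients are controlled only near the data and its one-symbol interpolations. Finally, recalling the first non-blank symbol needs only constant width, but needs width $\Omega(\sqrt{T/\log T})$ if the stable update is affine in the state.
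\end{abstract}

\section{Introduction}\label{sec:intro}

Back-propagation through a recurrent network multiplies one Jacobian per time step, and long products of matrices tend to shrink or grow exponentially \cite{BSF94,PMB13}. One response is to build networks in which this cannot happen. Zhang, Lin, Song and Dhillon \cite{ZLSD18} proposed the Fourier Recurrent Unit (FRU), which accumulates hidden states against cosines of several frequencies. In the linear setting they gave upper and lower gradient bounds that are independent of the length $T$, and they argued that the Fourier basis keeps the model expressive.

This raises a question that concerns all architectures at once. If we insist on gradient bounds of this kind, how large must the hidden state be for a given task? Without such bounds, a task computed by a finite automaton needs only constant width. With them, the network cannot erase information, and everything that the automaton discards has to be kept somewhere. It is not clear how much must be kept, or whether it can be stored without spoiling the gradients.

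We answer the question for every finite-state task. Our units are arbitrary continuously differentiable recurrences, which may depend on time, and they must be correct on every input of length at most $T$. One parameter $\kappa$ bounds the growth and decay of gradients at all hidden states, the effect of changing the current input symbol, and the Lipschitz constant of the readout. Our contributions are the following.

\begin{itemize}
\item Every finite-state task has one of three types, and the type determines the least width up to a constant factor, for all $T$ and all $\kappa$ above a constant (Theorem~\ref{thm:main} and Table~\ref{tab:main}). All constants depend on the task. There is no intermediate behavior. For example, no finite-state task has stable width $\sqrt T$ or $\log\log T$.

\item For the middle type we construct a gated Fourier unit with $O(\log T)$ frequencies. From any initial state and on any input of length $T$, all but a constant number of its Jacobians are orthogonal. No stable architecture does better by more than a constant factor.

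\item The separation between constant and growing width does not rely on invertibility. For constant $\kappa$, the bound $\Omega(\log T)$ holds for the last two types even if gradients are controlled only near the data and its one-symbol interpolations (Theorem~\ref{thm:local}).

\item For tasks with a blank symbol, we characterize when a recurrence of constant width that is affine in the state can have subexponential $\kappa$ (Theorem~\ref{thm:linear}). Such recurrences fail on some tasks that nonlinear units solve with constant width and constant $\kappa$.
\end{itemize}

\begin{table}[h]
\centering
\small
\begin{tabular}{|c|l|c|c|}
\hline
Type & Examples & Least width, $\kappa$ fixed & Least $\kappa$, width $n$ fixed\\ \hline
I & parity; first non-blank symbol & $\Theta(1)$ & $\Theta(1)$\\ \hline
II & some $a$ is later followed by a $b$ & $\Theta(\log T)$ & $T^{\Theta(1/n)}$\\ \hline
III & last non-blank symbol; $aa$ occurs & $\Theta(T/\log T)$ & $e^{\Theta(T/n)}$\\ \hline
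\end{tabular}
\caption{The three types as $T\to\infty$. The fixed parameter is assumed to exceed a constant that depends on the task.}
\label{tab:main}
\end{table}

These results concern what stable units can represent. We make no claim about what gradient descent finds, and we have not optimized the constants, which grow quickly with the size of the automaton.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} defines the model and states the main theorem. Section~\ref{sec:upper} gives the constructions and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:linear} treats affine recurrences, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Bengio, Simard and Frasconi \cite{BSF94} showed that storing a bit in a contracting attractor makes gradients vanish. Architectures that limit gradient decay or growth by design include unitary networks \cite{ASB16}, the FRU \cite{ZLSD18} and networks of oscillators \cite{RM21}. Ribeiro et al.\ \cite{RTAS20} relate the entropy of the hidden state to the Lipschitz constant of the update. Zucchet and Orvieto \cite{ZO24} describe difficulties of training that remain after the Jacobians are under control.

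The observation that such networks have trouble forgetting is not new. It motivates the gated orthogonal units of Jing et al.\ \cite{JGP19}. MacKay et al.\ \cite{MVBG18} argue that a reversible network that never forgets must overload its state. To our knowledge, earlier work does not determine which tasks suffer from this or give matching bounds on the width.

Another line of work studies which formal languages an architecture can recognize. Merrill et al.\ \cite{MWG20} sort architectures by their memory. Recent papers analyze state tracking in linear recurrences with restricted transition matrices \cite{GSF25,SKRC26}. We fix the gradient guarantee and optimize over the architecture.

The closest mathematical precedents come from reversible and quantum automata. Ambainis, Nayak, Ta-Shma and Vazirani \cite{ANTV99} showed that a quantum automaton that remembers the last symbol must in effect store its whole input. Our lower bound for type III is a geometric form of their backward decoding argument. Ambainis and Freivalds \cite{AF98} counted modulo $p$ with $O(\log p)$ random rotations, and we choose frequencies in the same way. The tasks outside type III correspond to the monoid variety $\mathbf{ER}$. Its cascade decomposition goes back to Stiffler \cite{Sti73}, and it bounds the power of several quantum automata \cite{GKK11}. Block groups, which appear in Section~\ref{sec:linear}, characterize another quantum model \cite{ABG06}. Our upper bound for type III adapts the coin weighing argument of Erd\H{o}s and R\'enyi \cite{ER63}. The added difficulty in our constructions is that derivatives must be controlled at all real states, including those that encode nothing.

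Trichotomies for regular languages are known for other resources, such as sliding window space \cite{GHL16} and circuit size \cite{GM26}. Their classes differ from ours.

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $B(p,\rho)$ for an open ball, and $\ii=\sqrt{-1}$. We identify $\CC^K$ with $\R^{2K}$. The length of a word $x$ is $|x|$, and $x_{\le t}$ is its prefix of length $t$. Logarithms are natural. The constants hidden in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the task, but not on $T$, $\kappa$ or the width.

\section{Stable Recurrent Units}\label{sec:model}

\paragraph{Finite-state tasks.}
A task is a deterministic automaton with finite alphabet $\Sigma$, finite state set $Q$, initial state $q_0$ and output map $o:Q\to\Z$. We write $qx$ for the state reached from $q$ on the word $x$. The correct output on $x$ is $o(q_0x)$. Let $N=|Q|$. We assume that the automaton is minimal. Thus every state is reachable, and for $q\ne q'$ there is a word $z$ with $|z|<N$ and $o(qz)\neq o(q'z)$.

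\paragraph{Recurrent units.}
A unit of width $n\ge1$ has an initial state $u^{(0)}\in\R^n$ and the update rule
\begin{align*}
u^{(t)} &= F_t(u^{(t-1)},x_t) &&\in\R^n,\\
y^{(t)} &= Y_t(u^{(t)}) &&\in\R,
\end{align*}
where each $F_t(\cdot,a):\R^n\to\R^n$ is continuously differentiable. For a network with several layers, $u^{(t)}$ collects the states of all layers. The unit is \emph{time-invariant} if $F_t$ and $Y_t$ do not depend on $t$. We write $u(x)$ for the state after reading $x$. The unit \emph{solves the task up to length $T$} if $|Y_{|x|}(u(x))-o(q_0x)|\le1/4$ whenever $1\le|x|\le T$.

\begin{definition}\label{def:stable}
For $\kappa\ge2$, a unit is \emph{$\kappa$-stable} up to length $T$ if the following hold.
\begin{enumerate}
\item[(S1)] For all $0\le s<t\le T$, all inputs and every value $u^{(s)}\in\R^n$, the singular values of $\partial u^{(t)}/\partial u^{(s)}$ lie in $[1/\kappa,\kappa]$.
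\item[(S2)] $\|u(xa)-u(xb)\|\le\kappa$ for all $a,b\in\Sigma$ and all words $x$ with $|x|<T$.
\item[(S3)] Each readout $Y_t$ is $\kappa$-Lipschitz.
\end{enumerate}
Let $W(T,\kappa)$ be the least width of a $\kappa$-stable unit that solves the task up to length $T$.
\end{definition}

\paragraph{Connection with the FRU.}
By the chain rule, (S1) says that every loss $L=L(u^{(t)})$ satisfies
\[
\frac1\kappa\Big\|\frac{\partial L}{\partial u^{(t)}}\Big\|\le\Big\|\frac{\partial L}{\partial u^{(s)}}\Big\|\le\kappa\Big\|\frac{\partial L}{\partial u^{(t)}}\Big\|.
\]
This is the form of the guarantee in \cite[Section 5]{ZLSD18}. Conditions (S2) and (S3) bound the two other factors in back-propagation, at the input and at the output. Neither can be dropped. If letters are read as digits, each of the updates $u\mapsto u+|\Sigma|^{\pm t}x_t$ stores the whole input in one coordinate and has Jacobian $1$. Differentiability excludes folds such as $u\mapsto|u|$, which merge states while having slope $\pm1$.

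\paragraph{Three types of task.}
A \emph{component} is a strongly connected component of the automaton. A transition $(q,a)$ is \emph{internal} if $qa$ lies in the component of $q$, and is an \emph{exit} otherwise. Put $d=N!$.

\begin{definition}\label{def:types}
A task has
\begin{itemize}
\item \emph{type III} if there are internal transitions $(q,a)$ and $(q',a)$ with $q\ne q'$ and $qa=q'a$;
\item \emph{type II} if it does not have type III, and there are a state $r$, a letter $a$ and a word $z$ of length divisible by $d$ such that $(r,a)$ is internal and $(rz,a)$ is an exit;
\item \emph{type I} otherwise.
\end{itemize}
\end{definition}

A task of type III can overwrite its memory again and again. A task of type II makes boundedly many irreversible moves, but one of them can be triggered by a letter that has already occurred many times. The type is decidable by a graph search in $Q\times\Z_d$.

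\begin{theorem}\label{thm:main}
For every task and every $\epsilon\in(0,1)$ there is $\kappa_0$ such that, for all $T\ge2$ and $\kappa\ge\kappa_0$,
\[
W(T,\kappa)\asymp
\begin{cases}
1 & \text{for type I},\\[2pt]
1+\dfrac{\log T}{\log\kappa} & \text{for type II},\\[8pt]
1+\dfrac{T}{\log(\kappa T)} & \text{for type III}.
\end{cases}
\]
The upper bounds are attained by units whose singular values in \textup{(S1)} lie in $[e^{-\epsilon},e^{\epsilon}]$. For types I and II these units are time-invariant, and for type I a single unit works for all $T$. The lower bounds hold for every $\kappa\ge2$.
\end{theorem}

The theorem follows from Lemmas~\ref{lem:fourier}, \ref{lem:counter}, \ref{lem:sketch} and~\ref{lem:lower}. A unit can be padded with coordinates that never change, so solving for $\kappa$ gives the last column of Table~\ref{tab:main}.

\section{Stable Units of Small Width}\label{sec:upper}

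We first state two facts that are shared by the constructions for types I and II. Number the components $C_0,C_1,\dots$ so that every exit leads to a component with a larger number. If the task does not have type III, then each letter $a$ acts injectively on the states where it is internal. We can therefore fix a permutation $\pi_a$ of $Q$ that preserves each component and satisfies
\[
\pi_a(q)=qa\qquad\text{whenever $(q,a)$ is internal.}
\]
These permutations handle the internal transitions. The exits will be handled by gates, and the next lemma shows that gates are harmless if they are rarely active.

\begin{lemma}\label{lem:rescale}
Let $\R^n=V_0\oplus\dots\oplus V_h$ be an orthogonal decomposition, and let $m,b\ge1$. Suppose that every one-step Jacobian of a unit has the form $O+E$, where $O$ is orthogonal and preserves each $V_i$, the matrix $E$ maps each $V_i$ into $\bigoplus_{j>i}V_j$, and $\|E\|\le b$. Suppose also that on every trajectory of at most $T$ steps, from any state, $E\ne0$ at most $m$ times.

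Then a linear change of coordinates puts all singular values in \textup{(S1)} in $[e^{-\epsilon},e^{\epsilon}]$. It does not increase distances, and it multiplies the Lipschitz constant of the readout by at most $(4mb/\epsilon)^h$.
\end{lemma}

\begin{proof}
Let $\eta=\epsilon/(4mb)$, let $D$ act as $\eta^i$ on $V_i$, and use $Du$ as the state. The Jacobians become $O+DED^{-1}$. The $j$-th block subdiagonal of $E$ has norm at most $b$ and is multiplied by $\eta^j$. Hence
\[
\|DED^{-1}\|\le b\sum_{j\ge1}\eta^j\le\frac{\epsilon}{2m}.
\]
In any product of Jacobians, at most $m$ factors are not orthogonal, and these have singular values in $[1-\frac{\epsilon}{2m},1+\frac\epsilon{2m}]\subset[e^{-\epsilon/m},e^{\epsilon/m}]$. The remaining statements follow from $\|D\|\le1$ and $\|D^{-1}\|\le\eta^{-h}$.
\end{proof}

\subsection{Using Fourier Registers to Reach Logarithmic Width}

An ordinary gate can stay half open for many steps, and its derivative then accumulates. We prevent this by rotating a register each time its gate is consulted. With enough frequencies, the rotation does not bring the register back to the gate within $T$ steps.

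\begin{claim}\label{cla:freq}
Let $K\ge1$, $\delta=T^{-2/K}/7$ and $w=(1,\dots,1)/\sqrt K\in\CC^K$. There are real frequencies $\omega_1,\dots,\omega_K$ such that $R=\diag(e^{\ii\omega_1},\dots,e^{\ii\omega_K})$ satisfies $\|R^mw-w\|>2\delta$ for all $1\le m\le T$.
\end{claim}

The proof is in Appendix~\ref{app:random}. Fix a smooth gate $\phi:\CC^K\to[0,1]$ that vanishes outside $B(w,\delta)$ and has $\phi(w)=1$ and $\|\nabla\phi\|\le2/\delta$. Let $R_{q,a}=R$ if $(q,a)$ is an exit, and $R_{q,a}=I$ otherwise.

The \emph{gated Fourier unit} has one register $u_q\in\CC^K$ for each $q\in Q$. Initially $u_{q_0}=w$ and the other registers are zero. On the letter $a$, for every $q\in Q$,
\begin{equation}\label{eq:gfu}
u^{(t)}_{\pi_a(q)}=R_{q,a}\,u^{(t-1)}_q+w\sum_{\substack{p:\ (p,a)\text{ is an exit}\\ pa=\pi_a(q)}}\phi\big(u^{(t-1)}_p\big).
\end{equation}
The readout is $Y(u)=\sum_q o(q)\phi(u_q)$. As in the FRU, a register holds Fourier sums of the values written into it. Here the time variable in those sums advances only on exits.

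\begin{lemma}\label{lem:fourier}
If the task does not have type III and $\kappa\ge\kappa_0$, then a time-invariant $\kappa$-stable unit of width $2N\lceil4N\log T/\log\kappa\rceil$ solves it up to length $T$. Its singular values in \textup{(S1)} lie in $[e^{-\epsilon},e^{\epsilon}]$.
\end{lemma}

\begin{proof}
We first show that \eqref{eq:gfu} is correct. The following holds after $t\le T$ steps from the initial state. The register of the current state equals $w$. Every other register equals $0$ or $R^mw$ with $1\le m\le t$. All registers in unvisited components equal $0$.

Indeed, suppose this holds before a step, with current state $q$ and next letter $a$. By Claim~\ref{cla:freq}, $\phi$ vanishes on every register except $u_q$. If $(q,a)$ is internal, nothing is written and $w$ moves to the register of $qa$. If $(q,a)$ is an exit, the register of $\pi_a(q)$ becomes $Rw$. The state $qa$ lies in an unvisited component, so its register becomes $0+w$. All other values are only moved and possibly multiplied by $R$. This proves the invariant, and hence the readout is exact.

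Now take an arbitrary initial vector and any word of length at most $T$. Say that $q$ \emph{fires} at step $t$ if $(q,x_t)$ is an exit and $u_q^{(t-1)}\in B(w,\delta)$. Such a firing \emph{writes} to the register of $qx_t$, which lies in a later component.

\begin{claim}\label{cla:fire}
There are at most $N^2$ firings in total.
\end{claim}

\begin{proof}
A \emph{track} is a sequence of states with $p_t=\pi_{x_t}(p_{t-1})$. There are $N$ tracks, each stays in one component, and at each time they occupy distinct states. So each firing belongs to one track and writes to one track.

Suppose that a track fires at steps $t<t'$ and receives no write at steps $t,\dots,t'-1$. Let $v$ be its value just before step $t$. Its value just before step $t'$ is $R^mv$, where $1\le m\le T$ because step $t$ is an exit. Then
\[
\|R^mw-w\|\le\|R^m(w-v)\|+\|R^mv-w\|<2\delta,
\]
where the last step uses that $R$ is unitary and that both steps are firings. This contradicts Claim~\ref{cla:freq}. Hence the number of firings of a track is at most one plus the number of writes it receives.

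Let $f_i$ be the number of firings in $C_i$. Every write to $C_0,\dots,C_i$ comes from $C_0,\dots,C_{i-1}$. Summing over the tracks in $C_0,\dots,C_i$ gives $\sum_{j\le i}f_j\le N+\sum_{j<i}f_j$. Thus $f_i\le N$ for each of the at most $N$ components.
\end{proof}

Let $V_i$ consist of the registers in $C_i$. The first term of \eqref{eq:gfu} is an orthogonal map that preserves each $V_i$. The derivative of the second term maps $V_i$ into later blocks, has norm at most $2N/\delta$, and vanishes at any step without a firing. We apply Lemma~\ref{lem:rescale} with $m=N^2$, $b=2N/\delta$ and $h<N$. This gives (S1).

Reachable states have norm at most $\sqrt N$, which gives (S2). The rescaled readout has Lipschitz constant at most $c\,T^{2N/K}$, where $c$ depends only on the task and $\epsilon$. For $K=\lceil4N\log T/\log\kappa\rceil$ this is at most $c\sqrt\kappa\le\kappa$, which gives (S3).
\end{proof}

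\subsection{Using Counters to Reach Constant Width}

\begin{lemma}\label{lem:counter}
Every task of type I is solved, for all lengths, by one time-invariant $\kappa_0$-stable unit. Its singular values in \textup{(S1)} lie in $[e^{-\epsilon},e^{\epsilon}]$.
\end{lemma}

\begin{proof}
The \emph{label} of step $t$ is $(x_t,\,t\bmod d)\in\Lambda=\Sigma\times\Z_d$. Call a step \emph{special} if fewer than $N$ earlier steps have its label. There are at most $J=N|\Lambda|$ special steps.

Every exit in a run of the automaton is special. To see this, let step $t$ be an exit and let step $s<t$ have the same label. Apply Definition~\ref{def:types} to the state $r$ before step $s$ and the word $z=x_s\cdots x_{t-1}$. Since the task has type I, step $s$ is also an exit. A run has fewer than $N$ exits, so step $t$ is special.

Say that $v\in\{0,1\}^Q$ \emph{points to} $q$ if $q$ is the only element of the support of $v$ in the last component that meets this support. Choose a smooth compactly supported map $g_a:\R^Q\to\R^Q$ with the following values on $\{0,1\}^Q$. If $v$ points to $q$ and $(q,a)$ is an exit, then $g_a(v)$ is the basis vector $e_{qa}$. Otherwise $g_a(v)=0$.

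Let $\beta:\R\to[0,1]$ be smooth and supported in $(-1/2,1/2)$, with $\beta(0)=1$. Let $\sigma$ be smooth with bounded derivative, and with $\sigma(k)=\min(k,N)$ for integers $k\ge0$. For $c\in\R^\Lambda$, $\lambda\in\Lambda$ and $1\le j\le J$, define
\[
\chi_{\lambda,j}(c)=\beta\Big(\sum_{\mu\in\Lambda}\sigma(c_\mu)-j+1\Big)\sum_{k=0}^{N-1}\beta(c_\lambda-k).
\]
Suppose that $c$ counts the labels of earlier steps and the current label is $\lambda$. Then $\chi_{\lambda,j}(c)$ is $1$ if the current step is the $j$-th special step, and is $0$ otherwise.

The state of the unit is $(c,v_0,\dots,v_J)$, with $v_j\in\R^Q$. Initially $v_0=e_{q_0}$ and everything else is zero. Let $P_a$ be the matrix with $P_ae_q=e_{\pi_a(q)}$. On a step with letter $a$ and label $\lambda$, we simultaneously set
\begin{align*}
c&\leftarrow c+e_\lambda,\qquad v_0\leftarrow P_av_0,\\
v_j&\leftarrow P_av_j+\chi_{\lambda,j}(c)\,g_a(v_0+\dots+v_{j-1})\qquad(1\le j\le J).
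\end{align*}

After $j$ special steps we have $v_i=0$ for $i>j$. Moreover, $\sum_iv_i$ is a $0/1$ vector with a single $1$ in each visited component and none elsewhere, and it points to the current state. Both statements follow by induction. An internal transition only applies $P_a$. An exit from $q$ is special, so it also writes $e_{qa}$ into the next unused block. As the readout we take a smooth compactly supported function of $\sum_iv_i$ that equals $o(q)$ on the vectors that point to $q$.

Let $V_0$ hold $(c,v_0)$ and let $V_j$ hold $v_j$. The Jacobians have the form required by Lemma~\ref{lem:rescale}, with $b$ depending only on the task. The matrix $E$ vanishes unless $-1/2<c_\lambda<N-1/2$ for the current label $\lambda$. Each step with this label increases $c_\lambda$ by one. So from any real initial state, $E\ne0$ at most $N$ times per label. Lemma~\ref{lem:rescale} with $m=J$ gives (S1) and (S3). Condition (S2) holds because each reachable $v_j$ is zero or a basis vector, and changing the last letter moves $c$ by $\sqrt2$.

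It remains to remove the dependence on $t\bmod d$. Index the counters by their phase relative to the next step, and shift this index cyclically after every step. This is an orthogonal change of coordinates in $V_0$ that preserves $\sum_\mu\sigma(c_\mu)$, and it makes the update time-invariant.
\end{proof}

\subsection{Using a Random Basis for Arbitrary Tasks}

The appendix of \cite{ZLSD18} considers the FRU with the cosines replaced by any bounded functions of time. A random choice, without feedback, gives our last upper bound.

\begin{claim}\label{cla:coin}
There are absolute constants $c_1,c_2>0$ with the following property. If $M\ge1$, $\kappa\ge3$ and $n\ge c_1M/\log(\kappa M)$, then there are $M$ vectors of norm at most $1$ in $\R^n$ whose $2^M$ subset sums are at pairwise distance at least $c_2/\sqrt\kappa$.
\end{claim}

The proof is in Appendix~\ref{app:random}.

\begin{lemma}\label{lem:sketch}
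For $\kappa\ge\kappa_0$, every task is solved up to length $T$ by a $\kappa$-stable unit of width $O(1+T/\log(\kappa T))$ whose Jacobians equal the identity.
\end{lemma}

\begin{proof}
Apply Claim~\ref{cla:coin} with $M=T|\Sigma|$ and call the vectors $b_{t,a}$. Let $u^{(0)}=0$ and $u^{(t)}=u^{(t-1)}+b_{t,x_t}$. Conditions (S1) and (S2) are immediate. Distinct words of length $t$ give states at distance at least $c_2/\sqrt\kappa$. On these states the correct output is therefore an $O(\sqrt\kappa)$-Lipschitz function. Let $Y_t$ be an extension to $\R^n$ with the same Lipschitz constant.
\end{proof}

This proof applies to any bounded function of the input, whether or not an automaton computes it. So a task of type III is, up to a constant factor, as hard for stable units as any such function.

\section{When Gradients Must Vanish or Explode}\label{sec:lower}

We use two standard facts. By comparing volumes, a closed ball of radius $\rho$ in $\R^n$ contains at most
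\begin{equation}\label{eq:pack}
(1+2\rho/\delta)^n
\end{equation}
points at pairwise distance at least $\delta$. The second fact is a quantitative inverse function theorem. Its case $\rho=\infty$ is due to Hadamard.

\begin{lemma}[John \cite{Joh68}]\label{lem:john}
Let $0<\rho\le\infty$. Let $G:B(p,\rho)\subset\R^n\to\R^n$ be continuously differentiable, and suppose that all singular values of its Jacobian lie in $[1/\kappa,\kappa]$. Then $G$ has a $\kappa$-Lipschitz right inverse on $B(G(p),\rho/\kappa)$ that sends $G(p)$ to $p$. Moreover, $\|G(u)-G(v)\|\ge\|u-v\|/\kappa$ for all $u,v\in B(p,\rho/\kappa^2)$.
\end{lemma}

\begin{claim}\label{cla:dist}
Let a $\kappa$-stable unit solve the task up to length $T$, and let $|x|=|x'|\le T-N$.
\begin{enumerate}
\item[(a)] If $x$ and $x'$ differ in at most $\ell$ positions, then $\|u(x)-u(x')\|\le\ell\kappa^2$.
\item[(b)] If $q_0x\ne q_0x'$, then $\|u(x)-u(x')\|\ge1/(2\kappa^2)$.
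\item[(c)] If $x$ and $x'$ agree after position $t$ and $q_0x_{\le t}\ne q_0x'_{\le t}$, then $\|u(x)-u(x')\|\ge1/(2\kappa^3)$.
\end{enumerate}
\end{claim}

\begin{proof}
For (a), change one letter at a time. By (S2) each change moves the state by at most $\kappa$, and by (S1) the remaining steps form a $\kappa$-Lipschitz map. For (b), append a word of length less than $N$ that distinguishes $q_0x$ from $q_0x'$. The two outputs then differ by at least $1/2$, and they are values of one $\kappa^2$-Lipschitz function at $u(x)$ and $u(x')$. For (c), apply (b) at time $t$, and apply Lemma~\ref{lem:john} with $\rho=\infty$ to the common suffix.
\end{proof}

In (c) the automaton may have merged the two words long ago. The unit must still keep them apart. The next claim supplies many such words, all close to a single word.

\begin{claim}\label{cla:words}
Let the task have type II or III. There is a constant $\ell$ such that, for all large $T$, there are words $x^0,x^1,\dots,x^m$ of a common length at most $T-N$, with $m\gtrsim T$, and with the following properties.
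\begin{enumerate}
\item[(a)] Each $x^i$ differs from $x^0$ in at most $\ell$ positions.
\item[(b)] For $1\le i<j\le m$ there is $t$ such that $x^0,x^i,x^j$ agree after position $t$ and $q_0x^i_{\le t}\ne q_0x^j_{\le t}$.
\end{enumerate}
\end{claim}

\begin{proof}
In both cases we take $m$ as large as the length constraint allows.

For type II, take $r,a,z$ from Definition~\ref{def:types}, and choose $v$ with $q_0v=r$. Since $(r,a)$ is internal, there is a word $y$ that starts with $a$ and has $ry=r$ and $|y|\le N$. Then $|y|$ divides $|z|$. Let $\ell=|z|$ and
\[
x^0=v\,y^{m+|z|/|y|},\qquad x^i=v\,y^i\,z\,y^{m-i}\quad(1\le i\le m).
\]
Property (a) is clear. At time $t=|vy^jz|$, the word $x^j$ is in state $rz$ and the word $x^i$ is in state $rzy^{j-i}$. These states differ, because the first letter of $y$ leaves the component of $rz$.

For type III, take $q,q',a$ from Definition~\ref{def:types} and let $p=qa=q'a$. Choose words $v,s,s'$ with $q_0v=p$, $ps=q$ and $ps'=q'$. Define
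\begin{equation}\label{eq:loops}
y_0=(sa)^{|s'a|},\qquad y_1=(s'a)^{|sa|}.
\end{equation}
These words have the same length $\ell$, lead from $p$ to $p$, and end in $a$. Just before that last letter they are in the states $q$ and $q'$, respectively. Take $x^0=vy_0^m$, $x^i=vy_0^{i-1}y_1y_0^{m-i}$ and $t=|v|+j\ell-1$.
\end{proof}

\paragraph{Gradient bounds at all states.}
We can now finish the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:lower}
Let $T,\kappa\ge2$, and let a $\kappa$-stable unit of width $n$ solve the task up to length $T$. Then $n\gtrsim\log T/\log\kappa$ for type II, and $n\gtrsim T/\log(\kappa T)$ for type III.
\end{lemma}

\begin{proof}
Since $n\ge1$, we may assume that $T$ is large. For type II, take the words of Claim~\ref{cla:words}. By Claim~\ref{cla:dist}, the states $u(x^1),\dots,u(x^m)$ lie within $\ell\kappa^2$ of $u(x^0)$ and are at pairwise distance at least $1/(2\kappa^3)$. By \eqref{eq:pack},
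\[
T\lesssim m\le(1+4\ell\kappa^5)^n.
\]

For type III, use \eqref{eq:loops} and consider the $2^m$ words $v\,y_{b_1}\cdots y_{b_m}$ with $b\in\{0,1\}^m$. Given two of them, look at the last block in which they differ. Just before its final letter they are in different states, and from then on they agree. So their hidden states are at distance at least $1/(2\kappa^3)$. All $2^m$ states lie in a ball of radius $T\kappa^2$. By \eqref{eq:pack},
\[
2^m\le(1+4T\kappa^5)^n,\qquad\text{where } m\gtrsim T.
\]
Taking logarithms completes the proof in both cases.
\end{proof}

\paragraph{Gradient bounds near the data.}
Condition (S1) forces the updates to be invertible, and one may prefer to impose it on fewer states. Imposing it only at reachable states is no constraint. A smooth cell of width $N$ can map each $e_q$ to $e_{qa}$ and act as a translation near $e_q$, which hides all distortion between the basis vectors. We show that the logarithmic bound returns as soon as a single input symbol may be ambiguous.

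Call a unit \emph{locally $\kappa$-stable} if it satisfies (S2) and (S3), and satisfies (S1) whenever $s\ge1$ and $u^{(s)}$ is within distance $1/\kappa$ of a segment
\[
[u(xa),u(xb)],\qquad |x|=s-1,\quad a,b\in\Sigma.
\]
The case $a=b$ is included. Such a unit need not be injective, so we count curves of states in place of states.

\begin{theorem}\label{thm:local}
Let $T,\kappa\ge2$. A locally $\kappa$-stable unit that solves a task of type II or III up to length $T$ has width $n\gtrsim\kappa^{-8}\log T$.
\end{theorem}

\begin{proof}
We may assume that $T$ is large. Claim~\ref{cla:dist}(b) still holds, because its proof needs (S1) only in $B(u(x),1/\kappa)$. Take the words of Claim~\ref{cla:words}, and let $T'$ be their length.

Join $x^0$ to $x^i$ by a chain of $\ell$ changes of one letter each. If fewer are needed, add trivial changes at position $1$. A change at position $s$ defines a segment of hidden states at time $s$, of length at most $\kappa$. Carry this segment forward along the letters that follow it. Let $t\ge1$ be any time after which $x^i$ agrees with $x^0$. At time $t$ the $\ell$ images join into a $\kappa^2$-Lipschitz curve
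\[
\gamma_i^t:[0,\ell]\to\R^n,\qquad \gamma_i^t(0)=u(x^0_{\le t}),\qquad\gamma_i^t(\ell)=u(x^i_{\le t}).
\]
Write $\gamma_i=\gamma_i^{T'}$ and $r=\kappa^{-6}/2$.

\begin{claim}\label{cla:curves}
For $1\le i<j\le m$ we have $\max_\theta\|\gamma_i(\theta)-\gamma_j(\theta)\|\ge r$.
\end{claim}

\begin{proof}
Take $t$ from Claim~\ref{cla:words}(b), and let $\Phi$ be the map from time $t$ to time $T'$ along the common suffix. The curves $\gamma_i^t$ and $\gamma_j^t$ start at the same point and end at least $1/(2\kappa^2)$ apart. So for some $\theta$, the points $p=\gamma_i^t(\theta)$ and $p'=\gamma_j^t(\theta)$ satisfy $\|p-p'\|=\kappa^{-4}/2$.

Write $p=\Psi(p_0)$, where $p_0$ lies on one of the segments and $\Psi$ carries that segment to time $t$. Both $\Psi$ and $\Phi\circ\Psi$ satisfy the hypothesis of Lemma~\ref{lem:john} on $B(p_0,1/\kappa)$. The right inverse of $\Psi$ gives $p_0'\in B(p_0,\kappa^{-3})$ with $\Psi(p_0')=p'$. Therefore
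\[
\|\gamma_i(\theta)-\gamma_j(\theta)\|=\|\Phi(\Psi(p_0))-\Phi(\Psi(p_0'))\|\ge\frac{\|p_0-p_0'\|}{\kappa}\ge\frac{\|p-p'\|}{\kappa^2}=r,
\]
where the second step is Lemma~\ref{lem:john} for $\Phi\circ\Psi$, and the third uses that $\Psi$ is $\kappa$-Lipschitz on the ball.
\end{proof}

Fix a maximal $(r/8)$-separated subset of $\R^n$. Divide $[0,\ell]$ into $S=\lceil8\ell\kappa^2/r\rceil\lesssim\kappa^8$ equal intervals, and round the value of each curve at each endpoint to a nearest point of this set. Two curves with the same roundings stay within $r/2$ of each other. So by Claim~\ref{cla:curves} the $m$ curves have different roundings. The first rounded point can be taken to be the same for all curves. Consecutive rounded points are within $3r/8$, so by \eqref{eq:pack} each point has at most $7^n$ possible successors. Hence $m\le7^{nS}$, which completes the proof.
\end{proof}

For a sufficiently large constant $\kappa$, local stability therefore allows bounded width exactly for type I, and it still gives width $\Theta(\log T)$ for type II.

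\section{Affine Recurrences}\label{sec:linear}

Call a unit \emph{affine} if $F_t(u,a)=A_{t,a}u+b_{t,a}$. The readout may still be nonlinear. This class contains the linear FRU and any single linear recurrent layer with input-dependent transitions. It does not contain stacks of such layers with nonlinearities between them.

A \emph{blank symbol} is a letter that fixes every state. The \emph{transition monoid} consists of the maps $q\mapsto qx$, composed from left to right. It is a \emph{block group} if it has no two distinct idempotents $e,f$ that satisfy
\begin{equation}\label{eq:block}
(ef=f\text{ and }fe=e)\qquad\text{or}\qquad(ef=e\text{ and }fe=f).
\end{equation}
We use the following theorem of algebraic automata theory, for which see \cite{Pin95,ABG06}. Every language recognized by a finite block group is a Boolean combination of languages $L_0a_1L_1\cdots a_kL_k$, where the $a_i$ are letters and each $L_i$ is recognized by an automaton whose letters act as permutations.

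\begin{theorem}\label{thm:linear}
Consider a task with a blank symbol, and let $T,\kappa\ge2$. If its transition monoid is a block group, then one time-invariant affine unit solves it for all lengths and is $T^{O(1)}$-stable up to length $T$. Otherwise, every $\kappa$-stable affine unit that solves it up to length $T$ has width $n\gtrsim\sqrt{T/\log(\kappa T)}$.
\end{theorem}

\begin{proof}
Suppose that the monoid is a block group. The output is then determined by membership in finitely many languages $L_0a_1L_1\cdots a_kL_k$. Fix one of them. Let the automaton for $L_i$ have permutation matrices $P_{i,a}$, initial basis vector $s_i$, and indicator vector $f_i$ of its accepting states. Start with $u_0=s_0$ and $u_i=0$ for $i\ge1$. On the letter $a$, simultaneously set
\[
u_0\leftarrow P_{0,a}u_0,\qquad u_i\leftarrow P_{i,a}u_i+\mathbf 1[a=a_i]\,\langle f_{i-1},u_{i-1}\rangle\,s_i.
\]
Then $\langle f_k,u_k\rangle$ counts the factorizations of the input in $L_0a_1L_1\cdots a_kL_k$. Each transition matrix and its inverse are block triangular with orthogonal diagonal blocks. When a product of at most $T$ of them is expanded, each nonzero term has at most $k$ strictly triangular factors. So such products and their inverses have norm $O(T^k)$. Running these units side by side gives (S1) and (S2) with $\kappa=T^{O(1)}$. The reachable states are integer vectors that determine the output, so there is a readout with constant Lipschitz bound.

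Now suppose that distinct idempotents $e,f$ satisfy \eqref{eq:block}, and choose $q$ with $qe\ne qf$. In the first case of \eqref{eq:block}, the states $qe$ and $qf$ lie in one component, and a word that represents $f$ sends both to $qf$. The step at which the two runs merge shows that the task has type III. The bound then follows from Lemma~\ref{lem:lower} and $n\ge1$.

In the second case, neither idempotent is the identity. By taking powers we can represent $e$ and $f$ by words $y_0$ and $y_1$ of the same length $\ell\ge1$. Any product of $e$'s and $f$'s equals its first factor. We may assume that $T$ is large and $n\le T$. Choose $v$ with $q_0v=q$, let $u_*=u(v)$, and take $m\gtrsim T$ with $|v|+m\ell\le T-N$. For $b\in\{0,1\}^m$, let $G_b$ be the affine map that reads $y_{b_1}\cdots y_{b_m}$ starting at time $|v|$, and let $A_b$ be its linear part.

Let $b$ and $b'$ first differ at position $i$. Let $H$ be the map that reads their common first $i-1$ blocks, and let $p$ be the hidden state after $v$ followed by $(i-1)\ell$ blanks. Put $z=H^{-1}(p)$. By (S1) and Claim~\ref{cla:dist}(a),
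\[
\|z-u_*\|\le\kappa\|p-H(u_*)\|\le\kappa^3T.
\]
The points $G_b(z)$ and $G_{b'}(z)$ are hidden states of actual words, one leading to $qe$ and the other to $qf$. By Claim~\ref{cla:dist}(b),
\[
\frac1{2\kappa^2}\le\|G_b(z)-G_{b'}(z)\|\le\|G_b(u_*)-G_{b'}(u_*)\|+\kappa^3T\,\|A_b-A_{b'}\|.
\]
So the $2^m$ points $(G_b(u_*),A_b)\in\R^{n+n^2}$ are at pairwise distance at least $1/(4\kappa^5T)$. They lie in a ball of radius $\kappa^2T+2\kappa\sqrt n$. By \eqref{eq:pack}, $m\lesssim n^2\log(\kappa T)$.
\end{proof}

\begin{corollary}\label{cor:first}
Over the alphabet $\{a,b,\mathrm{blank}\}$, the first non-blank symbol can be recalled for all lengths by a unit with constant width and constant $\kappa$. An affine unit with $\kappa=T^{O(1)}$ needs width $\Omega(\sqrt{T/\log T})$ to do so up to length $T$.
\end{corollary}

\begin{proof}
The minimal automaton has a waiting state and two absorbing states. Its components are singletons. The only exits leave the waiting state, on letters that are not internal there. So the task has type I, and Lemma~\ref{lem:counter} applies. The letters $a$ and $b$ act as distinct idempotents with $ab=a$ and $ba=b$, so the lower bound of Theorem~\ref{thm:linear} applies.
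\end{proof}

\section{Conclusion}\label{sec:conclusion}

For smooth recurrent units with bounded input and output sensitivity, gradient bounds that hold at all states and do not depend on $T$ have exactly three possible prices on finite-state tasks. Some tasks need only constant width. Others need logarithmic width, and gated Fourier registers achieve it. Tasks that overwrite their memory need as much width, up to a constant factor, as storing the entire input.

Several questions remain open. Our bound $\Omega(T/\log T)$ uses (S1) at all states, and we do not know the least width for type III under local stability. Our unit for type III depends on time through a random basis, and we do not know whether cosines achieve the same width. It would also be useful to reduce the dependence of the constants on the automaton, and to learn whether training finds units such as \eqref{eq:gfu}.

\appendix
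\section*{Appendix}

\section{Random Frequencies and Random Bases}\label{app:random}

\begin{proof}[Proof of Claim~\ref{cla:freq}]
Choose the $\omega_k$ independently and uniformly in $[0,2\pi)$, and fix $1\le m\le T$. The numbers $e^{\ii m\omega_k}$ are independent and uniform on the unit circle. If $\|R^mw-w\|\le2\delta$, then by Markov's inequality at least $K/2$ indices satisfy $|e^{\ii m\omega_k}-1|\le3\delta$. For each index this has probability at most $3\delta/2$. Therefore
\[
\Pr\big[\|R^mw-w\|\le2\delta\big]\le2^K(3\delta/2)^{K/2}=(6\delta)^{K/2}<1/T.
\]
A union bound over $m$ completes the proof.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cla:coin}]
Let $b_j=\xi_j/\sqrt n$, where $\xi_1,\dots,\xi_M$ are independent and uniform in $[-1,1]^n$. A difference of two distinct subset sums has the form $\sum_jv_jb_j$ with $v\in\{-1,0,1\}^M$ and $v\ne0$.

Fix such a $v$ with $s$ nonzero entries. The coordinates of $\sum_jv_j\xi_j$ are independent, and each has density $O(1/\sqrt s)$. For $s=1$ this is clear. For $s\ge2$ it follows from Fourier inversion and $\int_\R|\sin\theta/\theta|^s\,d\theta=O(1/\sqrt s)$. A ball of radius $\rho\sqrt n$ in $\R^n$ has volume at most $(\sqrt{2\pi e}\,\rho)^n$. So for a small absolute constant $c_2$,
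\[
\Pr\Big[\Big\|\sum_jv_jb_j\Big\|<c_2/\sqrt\kappa\Big]\le(\kappa s)^{-n/2}.
\]
At most $(2M+1)^{\sqrt M}$ vectors $v$ have $s\le\sqrt M$. Hence the probability that some $v$ fails is at most
\[
(2M+1)^{\sqrt M}\kappa^{-n/2}+3^M(\kappa\sqrt M)^{-n/2}
\le(2M+1)^{\sqrt M}\exp\Big(-\frac{c_1M}{2(1+\log M)}\Big)+3^Me^{-c_1M/4},
\]
where we used $n\ge c_1M/\log(\kappa M)$ and $\log\kappa\ge1$. For a large absolute constant $c_1$, the right side is less than $1$ for every $M\ge1$.
\end{proof}

\end{document}
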